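\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\newcommand{\rb}{\mathbb{R}}
\newcommand{\zb}{\mathbb{Z}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\ph}{\boldsymbol{\phi}}
\newcommand{\idm}{\mathrm{Id}}
\newcommand{\bs}{\bar\sigma}

\title{Consistency of adaptive trace norm minimization\\
for matrix completion without incoherence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for completing a low rank matrix from uniformly sampled entries usually assume that its singular vectors are incoherent. We remove this assumption. For a $p\times q$ matrix, let $\phi$ be the largest loss of rank per deleted row or column. If each entry is observed with probability less than $\phi/2$, the matrix is not identifiable. We give a polynomial-time algorithm that recovers any integer matrix, and hence its rank, once this probability exceeds a constant times $\phi\log(p+q)$. Every such matrix is thus completed within one logarithmic factor of its own identifiability threshold. The main step is an iterated adaptive trace norm. By itself, it recovers $99\%$ of the rows and columns of every real $p\times p$ matrix of rank $r$, to any accuracy, from $O(rp\log 2r)$ entries, and this order is optimal.
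\end{abstract}

\section{Introduction}
The trace norm is the standard convex surrogate for the rank of a matrix. \citet{bach} showed, in fixed dimension, that it finds the correct rank only under a consistency condition, and proposed an adaptive norm $\|AWB\|_\ast$, with weights $A$ and $B$ learned from the data, to remove the condition. He left aside the completion of a partially observed matrix, where the dimensions grow with the number of observations.

For completion from uniformly sampled entries, the role of the consistency condition has been played by \emph{incoherence}. A long series of works \citep{cr,ct,gross,chen,dc} recently led to the optimal bound: trace norm minimization recovers a $p\times p$ matrix of rank $r$ and coherence $\mu$ from $O(\mu rp\log p)$ entries \citep{hariri,yan}. However, rescaling the rows can bring $\mu$ close to its maximum $p/r$ without changing the information in the sample. Identifiability without incoherence has been studied algebraically \citep{sc,ktt}, but these studies do not give efficient algorithms at comparable sample sizes. Coherent matrices have also been handled by changing the sampling distribution \citep{cbsw}, and by rescaling with estimated leverage scores \citep{wzz}.

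The closest work is that of \citet{kelner}. With no assumption on the matrix, they approximate $99\%$ of its rows and columns from $pr^{1+o(1)}$ entries, up to logarithmic factors in the problem parameters. To complete the whole matrix, they assume quantitative regularity of the singular subspaces.

We ask here whether \emph{every} matrix can be completed efficiently from about as many random entries as are needed to identify it. In Section~\ref{sec:results}, we show that this is so up to one logarithm. The necessary and the sufficient conditions involve the same combinatorial quantity, defined in Section~\ref{sec:setting}, and depend neither on the coherence nor on the singular values. We also find the optimal order of the sample size for the partial completion problem of \citet{kelner}. Both results come from the adaptive trace norm of Section~\ref{sec:adaptive}, a variant of the log-det heuristic of \citet{fhb} for which we control all stationary points. Section~\ref{sec:algorithm} turns it into an exact algorithm.

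\section{Notations}
We write $\|M\|_2$, $\|M\|_F$ and $\|M\|_\ast$ for the spectral, Frobenius and trace norms, and $s_1(M)\geqslant s_2(M)\geqslant\cdots$ for the singular values. The submatrix with rows $I$ and columns $J$ is $M_{IJ}$, and $M^\dagger$ is the pseudo-inverse. The rows of matrices $V,X,Y,\dots$ are the vectors $v_j,x_i,y_j,\dots$

A \emph{line} is a row or a column. A $p\times q$ matrix has $d=p+q$ lines. We index rows by $i$, columns by $j$, and lines of either kind by $l$. Bold fonts denote quantities attached to the unknown matrix. The symbols $C,C_0,C_1,C_2,K$ denote absolute constants.

\section{Matrix completion}
\label{sec:setting}
We observe the entries of a nonzero matrix $\W\in\rb^{p\times q}$, of unknown rank $\rr$, on a set $\Omega$. A \emph{completion} is a matrix that agrees with $\W$ on $\Omega$. We say that $\W$ is \emph{identified} if it is the only completion of rank at most $\rr$. We define the \emph{fragility} of a matrix $M$ as
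\[
\phi(M)=\max_{S}\ \frac{\rank(M)-\rank(M\text{ with the lines in $S$ deleted})}{|S|},
\]
where $S$ ranges over nonempty sets of rows and nonempty sets of columns. An empty matrix has fragility zero, and we let $\ph=\phi(\W)$. In matroid terms, $1/\ph$ is the smaller of the fractional base packing numbers of the rows and of the columns. Fragility is invariant under rescaling of the lines, and $\rr/\min\{p,q\}\leqslant\ph\leqslant1$.

\subsection{Special cases}
\paragraph{Incoherent matrices}
Let $\mathbf{U}$ be an orthonormal basis of the column space. If deleting the rows $S$ lowers the rank by $k$, this space has a $k$-dimensional subspace supported on $S$, so that $k\leqslant\sum_{i\in S}\|\mathbf{u}_i\|^2$. Coherence $\mu$ means that $\|\mathbf{u}_i\|^2\leqslant\mu\rr/p$, and similarly for columns. It therefore implies $\ph\leqslant\mu\rr/\min\{p,q\}$.

\paragraph{Matrices in general position}
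If any $\rr$ rows and any $\rr$ columns are independent, then $\ph=\rr/\min\{p,q\}$, whatever the coherence. An example is $\W_{ij}=(1+x_iy_j)^{\rr-1}$, with distinct numbers $x_i$ and distinct numbers $y_j$.

\paragraph{Failure of the non adaptive norm}
The $p\times p$ matrix $\W_{ij}=2^{i+j}$ has $\ph=1/p$. Its unit singular vector $u$ satisfies $u_p^2\geqslant3/4$, so the derivative of the trace norm in the direction $-e_pe_p^\top$ is $1-2u_p^2<0$. Plain trace norm minimization thus fails whenever the single entry $(p,p)$ is missing.

\subsection{Assumptions}
\begin{itemize}
\item[\textbf{(A1)}] Each entry belongs to $\Omega$ independently with a known probability $\pi\in(0,1]$. We let $n=\pi pq$.
\item[\textbf{(A2)}] $\W$ is fixed, and its entries are integers of absolute value at most $2^b$, for a known integer $b$.
\end{itemize}
Assumption (A2) gives a meaning to exact recovery in polynomial time. The number of bits $b$ affects the running time but never the sample size.

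\section{Consistency results}
\label{sec:results}
We consider exact recovery of the whole matrix, which implies rank consistency, and recovery outside a few lines. There are three regimes:
\begin{enumerate}[\hspace*{.5cm}a)]
\item if $\pi\leqslant\ph/2$, the matrix is not identified (Section~\ref{sec:nec});
\item if $\pi\geqslant C\ph\log d$, it is recovered in polynomial time (Section~\ref{sec:suf});
\item whatever $\ph$ is, all but $O(\rr\pi^{-1}\log d)$ lines are recovered (Section~\ref{sec:partial}).
\end{enumerate}

\subsection{Necessary condition}
\label{sec:nec}
The first proposition (proved in Appendix~\ref{app:nec}) holds for each individual matrix.

\begin{proposition}
\label{prop:nec}
Assume (A1). The probability that a fixed matrix $\W$ is identified is at most
\[
\min\big\{\pi/\ph,\ 1-(1-\pi)^{\rr/\ph}\big\}^{\min\{p,q\}}.
\]
\end{proposition}

\subsection{Sufficient condition}
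\label{sec:suf}
Our main result is the following theorem (proved in Appendix~\ref{app:main}).

\begin{theorem}
\label{theo:main}
Assume (A1) and (A2). If $\pi\geqslant C\ph\log d$, then the algorithm of Section~\ref{sec:algorithm} returns $\W$ with probability at least $1-d^{-3}$. It is given only $\pi$, $b$ and the observations, and runs in time polynomial in $d$ and $b$.
\end{theorem}

For matrices in general position, $O(\rr d\log d)$ entries suffice. For incoherent matrices, we obtain the sample size $O(\mu\rr d\log d)$ of \citet{hariri} and \citet{yan}, whose logarithm cannot be removed in the worst case \citep{ct}. Together with Proposition~\ref{prop:nec}, the theorem bounds the gap between identifiability and efficient recovery (proof in Appendix~\ref{app:nec}):

\begin{corollary}
\label{cor:instance}
Assume (A1) and (A2). If $\W$ is identified with probability at least $1/2$ at rate $\pi^\ast$, then it is recovered in polynomial time, with probability at least $1-d^{-3}$, at rate $\min\{1,2C\pi^\ast\log d\}$. If $p=q$, the same holds at rate $\min\{1,4C\rr\pi^\ast\}$.
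\end{corollary}

For square matrices of bounded rank, the gap is thus a constant factor.

\subsection{Partial completion of arbitrary matrices}
\label{sec:partial}
The next theorem (proved in Appendix~\ref{app:partial}) assumes nothing about the matrix, which may have full rank and may be chosen after $\Omega$.

\begin{theorem}
\label{theo:partial}
Assume (A1). Let $r\geqslant1$ and $1\leqslant s\leqslant d$ be integers such that
\[
\pi\geqslant C\,\frac{r}{s}\,\log\Big(2+\frac ns\Big).
\]
With probability at least $1-e^{-s/C}$, the following holds for all $\W\in\rb^{p\times q}$ and all $\lambda>0$ with $\lambda\geqslant\frac1r\sum_{k>r}s_k(\W)$. After solving $O(d^4\log(2+\|\W\|_F/\lambda))$ adaptive trace norm problems, the iteration of Section~\ref{sec:adaptive} gives a matrix $\hat W$ such that, for some sets $I,J$ with $|I^c|+|J^c|\leqslant s$,
\[
\|(\hat W-\W)_{IJ}\|_F\leqslant\lambda\sqrt r .
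\]
\end{theorem}

The estimator does not output the sets $I$ and $J$. If $\rr\leqslant r$, then $\lambda$ may be arbitrarily small, and under (A2) rounding gives $\W_{IJ}$ exactly. Arbitrary noise is covered by applying the theorem to the noisy matrix.

When $p=q$, the theorem recovers all but $\varepsilon p$ lines from $n=O(\varepsilon^{-1}rp\log(2r/\varepsilon))$ entries. For fixed $\varepsilon\leqslant1/2$, this order is optimal (proof in Appendix~\ref{app:partial}):

\begin{proposition}
\label{prop:lower}
Assume (A1). Let $r\geqslant400$, let $p=q$ be a multiple of $r$, and suppose that $\pi\leqslant1/2$ and $n\leqslant\frac14rp\log r$. For any estimator, there is a $\{0,1\}$-matrix of rank at most $r$ for which the estimator is exact outside $p/2$ lines with probability at most $e^{-p}$.
\end{proposition}

\section{Adaptive version}
\label{sec:adaptive}
\citet{bach} computes $A$ and $B$ from the least-square estimate, which is not available here. We update them iteratively, as in the log-det heuristic \citep{fhb,mf}; for a related method, local convergence under incoherence was proved by \citet{kv}. These methods regularize the weights by a multiple of the identity. We use a diagonal matrix instead, which is also learned. It lets the iteration discount a few lines at a fixed price $\theta$.

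\subsection{The iteration}
Let $W$ be the matrix to complete and let $\theta\in[1/d,1/4]$. We allow a guess for part of the row space, given by a matrix $V\in\rb^{q\times m}$ with orthonormal columns such that
\begin{equation}
\label{eq:flat}
\|v_j\|^2\leqslant\theta/4\quad\text{for all }j.
\end{equation}
We let $Q_0=\omega VV^\top$, with $\omega\geqslant d^2$. Theorem~\ref{theo:partial} uses $m=0$, that is, $Q_0=0$.

A \emph{state} consists of a completion $M$ of $W$, matrices $P,Q$ such that $\big(\begin{smallmatrix}P&M\\M^\top&Q\end{smallmatrix}\big)\succcurlyeq0$, and a number $\delta_l\geqslant1$ for each line. Let $D_1=\Diag(\delta_i)$ and $D_2=\Diag(\delta_j)$. We minimize
\[
F=\log\det(P+D_1)+\log\det(Q+Q_0+D_2)-(1-\theta)\sum_l\log\delta_l ,
\]
which is nonnegative. We start from the completion by zeros, with $P=\|M\|_2\idm$, $Q=\|M\|_2\idm$ and $\delta_l=1$. Given a state, we form the weights
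\[
A=(P+D_1)^{-1/2},\qquad B=(Q+Q_0+D_2)^{-1/2},
\]
and find a completion $M^+$ that minimizes $\|AM^+B\|_\ast$. With the singular value decomposition $AM^+B=U_1SU_2^\top$, the rest of the next state is
\begin{align*}
P^+&=A^{-1}U_1SU_1^\top A^{-1},&\delta_i^+&=\max\{1,(1-\theta)/(A^2)_{ii}\},\\
Q^+&=B^{-1}U_2SU_2^\top B^{-1},&\delta_j^+&=\max\{1,(1-\theta)/(B^2)_{jj}\}.
\end{align*}

\subsection{Stationarity conditions}
The next state minimizes the upper bound on $F$ obtained by linearizing the two log-determinants. We call the current state \emph{stationary}, and stop, if this bound decreases by less than $1/(16d^3)$. We say that a line is \emph{raised} if $\delta_l>1+d^{-2}$, and we define
\[
\ell_i=1-\delta_i(A^2)_{ii},\qquad \ell_j=1-\delta_j(B^2)_{jj},\qquad \kappa=\tr A^2P+\tr B^2Q.
\]
The $\ell_l$ are ridge leverage scores, and $\kappa$ is an effective rank. The following lemma is proved in Appendix~\ref{app:stationary}.

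\begin{lemma}
\label{lemma:stationary}
A stationary state is reached within $16d^4\log(1+\|W\|_F+\|Q_0\|_2)$ steps. In any stationary state,
\begin{enumerate}[(i)]
\item $\ell_l\leqslant2\theta$ for every line;
\item at most $4\kappa/\theta+8$ lines are raised;
\item $\kappa\leqslant2\|AM'B\|_\ast+\theta$ for every completion $M'$.
\end{enumerate}
\end{lemma}

\subsection{Consistency of stationary states}
The weights depend on $\Omega$ in a complicated way, so we need a property of $\Omega$ that holds uniformly (proof in Appendix~\ref{app:sampling}).

\begin{lemma}
\label{lemma:sampling}
Assume (A1). Let $\sigma\geqslant1$ and $\xi\geqslant\log_2(2+n/\sigma)$. Fix a vector $z_l^0$ in the unit ball of a Hilbert space for each line $l$. With probability at least $1-2^{-4\sigma\xi}$, the following holds for all $\tau\geqslant\sigma$ and all vectors $z_l$ in the unit ball with $\sum_l\|z_l-z_l^0\|^2\leqslant\tau$: if the matrix $H_{ij}=\langle z_i,z_j\rangle$ vanishes on $\Omega$, then
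\[
\pi\|H\|_F^2\leqslant600\,\xi\tau .
\]
\end{lemma}

For $z^0=0$ and $\tau=d$, this is a fast rate for the max-norm, which is known with additional logarithms \citep{fs}. Our proof splits the entries by magnitude, as \citet{hr} do for Fourier matrices. It encodes each level by the mistakes of an online learner \citep{lw}, for which we use the log-det regularizer of \citet{christiano}. All levels share one mistake budget, which is why a single logarithm appears.

The next proposition (proved in Appendix~\ref{app:pass}) is the core of both theorems.

\begin{proposition}
\label{prop:pass}
Assume (A1). Fix $V$ satisfying Eq.~\eqref{eq:flat}, $\sigma\geqslant1$ and $\xi\geqslant\log_2(2+n/\sigma)$, and suppose that $\pi\geqslant K\theta\xi$. With probability at least $1-2^{-4\sigma\xi}$, the following holds for all $W$ and all $\omega\geqslant d^2$. Suppose that, outside a set $J_0$ of at most $\sigma$ columns,
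\[
W=L+E+GV^\top,\qquad\rank(L)\leqslant\theta\sigma,\quad\|E\|_\ast\leqslant\theta\sigma,\quad\|G\|_\ast\leqslant\theta\sigma\sqrt\omega .
\]
Then, in every stationary state,
\begin{enumerate}[(i)]
\item there is a set of at most $C_0\sigma$ lines, containing all raised lines, outside which $M-W$ has Frobenius norm at most $\sqrt{\theta\sigma}$;
\item outside the raised lines, $M$ is within $C_0\theta\sigma$, in trace norm, of a matrix of rank at most $m+C_0\theta\sigma$.
\end{enumerate}
\end{proposition}

\section{Algorithm}
\label{sec:algorithm}
The lines missed by Theorem~\ref{theo:partial} may carry part of the rank, so linear algebra alone cannot fill them in. But $s$ lines carry rank at most $\ph s$. We therefore run the iteration again, with the subspace already found as the guess $V$, and the number of missing lines decreases geometrically. A fresh sample for each run would cost a second logarithm. To reuse one sample, we clean the estimate after each run, so that it depends on the data only through the set of missing lines.

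Throughout this section, $\theta=8/\lceil8C_2\pi^{-1}\log d\rceil$ and $T=2\lceil\log_2d\rceil$. From $\Omega$ we extract independent samples $\Omega_{\rm main},\Omega_{\rm row},\Omega_{\rm col},\Omega_{\rm end}$ of rate $\pi/5$, and $\Omega_1,\dots,\Omega_T$ of rate $\theta$. The rates sum to at most $\pi$, so it suffices to thin $\Omega$ to the rate of the union and to distribute each remaining entry according to its conditional law.

\subsection{Clean blocks}
A \emph{block} is an integer matrix $Z$, with entries of absolute value at most $2^b$, indexed by some rows $I$ and columns $J$. An entry of $Z$ is \emph{wrong} if it differs from that of $\W$. The block is \emph{clean} if $\phi(Z)\leqslant\theta/8$ and each of its lines has at most $1/(2\theta)$ wrong entries. The following lemma is a combinatorial analogue of rank-sparsity identifiability \citep{cspw}. Both lemmas of this section are proved in Appendix~\ref{app:clean}.

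\begin{lemma}
\label{lemma:clean}
Suppose that $\ph\leqslant\theta/4$. For given $I,J$, there is at most one clean block $Z$. With $s=|I^c|+|J^c|$, its wrong entries meet at most $2\ph s/\theta$ lines, and $\rank(Z)\leqslant\rr+\ph s$. If $2\ph s<1$, then $Z=\W_{IJ}$.
\end{lemma}

Low fragility also allows us to enforce Eq.~\eqref{eq:flat} by rescaling. This is an elementary form of radial isotropic position \citep{barthe,forster,hm}.

\begin{lemma}
\label{lemma:scale}
Let $Z$ be a block with $\phi(Z)\leqslant\theta/8$, padded with zeros to have $q$ columns. Start from $t=(1,\dots,1)\in\rb^q$, and halve $t_j$ whenever an orthonormal basis $V$ of the row space of $Z\Diag(t)$ has $\|v_j\|^2>\theta/4$. This procedure stops after a number of steps polynomial in $d$ and $b$.
\end{lemma}

\subsection{Description}
A \emph{row pass} turns a block $Z$ on $I\times J$ into a new block as follows. All ties are broken by fixed rules.
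\begin{enumerate}
\item \emph{Scale.} Compute $t$ and $V$ by Lemma~\ref{lemma:scale}. Let
\[
\varepsilon=\frac{(d2^b)^{-d}}{2d},\qquad\lambda=\frac{\varepsilon\min_jt_j}{C_0d},\qquad\omega=\frac{(d2^b)^{4d}}{\lambda^2}.
\]
\item \emph{Minimize.} Let $W$ be $\lambda^{-1}\W\Diag(t)$ with the columns outside $J$ set to zero. Run the iteration of Section~\ref{sec:adaptive} on $\Omega_{\rm main}$, and keep the columns $J$ of $\lambda M\Diag(t)^{-1}$.
\item \emph{Round.} Delete the raised lines. While some entry is not within $\varepsilon$ of an integer in $[-2^b,2^b]$, delete its row and its column. Round the remaining entries.
\item \emph{Screen.} Take the next unused sample $\Omega_k$ and scan it in lexicographic order. Whenever it reveals a wrong entry of the current block, delete the row and the column of that entry.
\item \emph{Test.} Simultaneously delete all rows in which $\Omega_{\rm row}$, and all columns in which $\Omega_{\rm col}$, reveals at least $\pi/(20\theta)$ wrong entries.
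\item \emph{Trim.} While deleting some set $S$ of rows, or of columns, lowers the rank by more than $\theta|S|/8$, delete $S$.
\end{enumerate}
A \emph{column pass} is the same procedure applied to the transposed matrix. The algorithm starts from the empty block, with no rows and all columns, and alternates row and column passes for a total of $T$ passes.

Let $Z$, on $I\times J$, be the last block. Let $J_i\subset J$ be the columns observed in row $i$ of $\Omega_{\rm end}$, and let $I_j\subset I$ be the rows observed in its column $j$. The output is
\begin{equation}
\label{eq:cur}
\hat W_{ij}=\W_{iJ_i}\,(Z_{I_jJ_i})^\dagger\,\W_{I_jj}.
\end{equation}

\subsection{Implementation details}
\label{sec:implementation}
Trimming uses the algorithm recalled in Appendix~\ref{app:tools}. In the iteration, updating $(M,P,Q)$ is a semidefinite program with objective $\tr A^2P^++\tr B^2Q^+$. Its data are rational, since $VV^\top$ is, and it is strictly feasible in the free entries.

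The function $F$ is the sum of $\theta\sum_l\log\delta_l$, $\log\det(\idm+D_1^{-1}P)$ and $\log\det(\idm+D_2^{-1}(Q+Q_0))$. These terms are nonnegative and $F$ decreases, so all iterates have entries of size $2^{{\rm poly}(d,b)}$. The ellipsoid method \citep{gls} therefore minimizes the upper bound on $F$ to accuracy $1/(100d^3)$ in polynomial time. Adding a small multiple of the identity to $P$ and $Q$ before rounding keeps the states feasible and of polynomial bit length. We stop when the computed decrease is below $1/(32d^3)$. This certifies stationarity and at most doubles the number of steps.

\section{Conclusion}
We have shown that an adaptive trace norm removes the incoherence condition from matrix completion, and that fragility governs both identifiability and efficient recovery up to one logarithm. Several questions remain. We do not know whether this logarithm can be replaced by a constant for every matrix. Our constants and running times are large, and the algorithm is not practical as stated. Finally, fragility is discontinuous, so Theorem~\ref{theo:main} needs exact observations. Theorem~\ref{theo:partial} tolerates noise, but we have not derived its optimal statistical rate.

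\appendix
\section{Tools for ranks and trace norms}
\label{app:tools}
\paragraph{Deleting lines}
The rows of a matrix $Z$ lie in the span of the rows in $I$ and of at most $\phi(Z)|I^c|$ other rows. This remains true after deleting columns, and the same holds with rows and columns exchanged. Hence
\begin{equation}
\label{eq:delete}
\rank(Z_{IJ})\geqslant\rank(Z)-\phi(Z)(|I^c|+|J^c|).
\end{equation}

\paragraph{Disjoint bases}
By a theorem of \citet{edmonds}, a finite family of vectors contains $k$ disjoint bases of its span if and only if deleting any subfamily $S$ lowers the rank by at most $|S|/k$. For rational vectors, either the bases or a violating $S$ can be found in polynomial time \citep[Chapter~42]{schrijver}.

Suppose that $k$ disjoint bases of a space of dimension $r$ are sampled at rate $\pi$. Then the sample fails to span the space with probability at most $r(1-\pi)^k$ \citep[see][]{karger}. Indeed, reveal the bases in turn. If the current span has codimension $c$, the next basis has $c$ vectors that are independent modulo this span. The expected codimension thus drops to at most $(1-\pi)c$.

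\paragraph{Integer matrices}
By the Cauchy--Binet formula, the product of the nonzero singular values of an integer matrix is at least one. The nonzero singular values of a block are therefore at least $(d2^b)^{-d}$.

\paragraph{Trace norm}
We have $\|XY^\top\|_\ast\leqslant\|X\|_F\|Y\|_F$, and $2\|M\|_\ast$ is the minimum of $\|X\|_F^2+\|Y\|_F^2$ over all factorizations $M=XY^\top$. If $\rank(M-E)\leqslant k$, Weyl's inequality gives
\begin{equation}
\label{eq:tail}
\|M\|_\ast\leqslant\sum_{i\leqslant k}s_i(M)+\|E\|_\ast\leqslant\sqrt k\,\|M\|_F+\|E\|_\ast .
\end{equation}

\section{Proofs}
\subsection{Proof of Proposition~\ref{prop:nec} and Corollary~\ref{cor:instance}}
\label{app:nec}
By symmetry, assume that $\ph=k/|S|$, where deleting the columns $S$ lowers the rank by $k$. The row space has a $k$-dimensional subspace supported on $S$. If a row has fewer than $k$ observations in $S$, some nonzero vector of this subspace vanishes on all of them. Adding it to the row gives another completion of rank at most $\rr$.

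Identification thus requires $k$ observations in $S$ in every row. For one row, this has probability at most $\pi|S|/k=\pi/\ph$, by Markov's inequality. It also has probability at most $1-(1-\pi)^{|S|}$, where $|S|\leqslant\rr/\ph$. The rows are independent, which proves the proposition.

For the corollary, the first bound gives $\pi^\ast\geqslant\ph/2$. If $p=q$, the second gives $(1-\pi^\ast)^{\rr/\ph}\leqslant1/p$, so that $\pi^\ast\geqslant1/2$ or $\pi^\ast\geqslant\ph\log d/(4\rr)$. We conclude by Theorem~\ref{theo:main}, the rate one being trivial.

\subsection{Proof of Lemma~\ref{lemma:stationary}}
\label{app:stationary}
Consider another state, marked by primes, and let $\rho_l=\delta_l'/\delta_l$. By concavity of $\log\det$,
\[
F'-F\leqslant\big[\tr A^2P'+\tr B^2Q'-\kappa\big]+\sum_l\big[(1-\ell_l)(\rho_l-1)-(1-\theta)\log\rho_l\big].
\]
The update minimizes each bracket separately, and each minimum is nonpositive. Initially $F\leqslant d\log(1+\|W\|_F+\|Q_0\|_2)$, which bounds the number of steps. In a stationary state, each minimum exceeds $-1/(16d^3)$.

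For a given $M'$, the minimum of the first bracket is $2\|AM'B\|_\ast-\kappa$, which proves (iii). If $\ell_l>2\theta$, the choice $\rho_l=1+\theta$ makes the bracket of line $l$ at most $-\theta^2/2$, which proves (i).

If $l$ is raised, we may take $\rho_l=1-u$ with $u=1/(4d^2)$. If moreover $\ell_l<\theta/2$, the bracket is at most $-\theta u/2+u^2\leqslant-1/(16d^3)$. Raised lines therefore have $\ell_l\geqslant\theta/2$. Since $\ell_i\geqslant0$ and $\sum_i\ell_i=\tr A^2P$, at most $2\theta^{-1}\tr A^2P$ rows are raised.

For the columns, we have $\sum_j\ell_j=\tr B^2(Q+Q_0)\leqslant\tr B^2Q+m$. Since $B^2\preccurlyeq(\idm+\omega VV^\top)^{-1}$, a column that is not raised has $\ell_j\geqslant\|v_j\|^2-2d^{-2}$. As $\sum_j\|v_j\|^2=m$, the set $S$ of raised columns satisfies
\[
\theta|S|/2\leqslant\sum_{j\in S}\ell_j\leqslant\tr B^2Q+\sum_{j\in S}\|v_j\|^2+2/d\leqslant\tr B^2Q+\theta|S|/4+2\theta .
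\]
This proves (ii).

\subsection{Proof of Lemma~\ref{lemma:sampling}}
\label{app:sampling}
Let $\Omega'$ be an independent copy of $\Omega$, and let $\Gamma=\Omega\cup\Omega'$. We consider symmetric matrices indexed by the lines. For an entry $e=(i,j)$, we write $\Sigma_e$ for the coefficient that pairs row $i$ with column $j$.

\paragraph{An online learner}
Let $\mathcal K$ be the set of positive definite matrices with diagonal at most $2$. It contains $\Sigma^0=\idm+{\rm Gram}(z^0)$ and $\Sigma^\ast=\idm+{\rm Gram}(z)$, and $\Sigma^\ast_e=H_e$. Let
\[
\mathcal D(\Sigma)=\tr\big((\Sigma^0)^{-1}\Sigma\big)-d-\log\det\big((\Sigma^0)^{-1}\Sigma\big),
\]
which is twice the Kullback--Leibler divergence of $\mathcal N(0,\Sigma)$ with respect to $\mathcal N(0,\Sigma^0)$. The law $\mathcal N(0,\Sigma^\ast)$ is the mixture of the laws $\mathcal N((\langle z_l,g\rangle)_l,\idm)$ over a standard normal vector $g$, and the same holds for $\Sigma^0$. By joint convexity of the divergence, $\mathcal D(\Sigma^\ast)\leqslant\sum_l\|z_l-z_l^0\|^2\leqslant\tau$.

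For $y\in\rb^\Gamma$, let $\Sigma(y)$ be the unique maximizer of $\sum_ey_e\Sigma_e-\mathcal D(\Sigma)$ over $\mathcal K$, and let $\Psi(y)$ be the maximum. Neither depends on $z$. On $\mathcal K$, the second derivative of $\mathcal D$ in a direction $\Delta$ is $\|\Sigma^{-1/2}\Delta\Sigma^{-1/2}\|_F^2\geqslant\Delta_e^2/4$. The objective at $\Sigma$ is therefore at most $\Psi(y)-(\Sigma_e-\Sigma(y)_e)^2/8$, which gives
\[
\Psi(y+u1_e)\leqslant\Psi(y)+u\,\Sigma(y)_e+2u^2\qquad\text{for all }u\in\rb.
\]
The potential $\Psi(y)-\sum_ey_eH_e$ is zero at $y=0$, and is always at least $-\mathcal D(\Sigma^\ast)\geqslant-\tau$.

We start from $y=0$ and proceed by levels $k=1,2,\dots$ At level $k$, while some $e\in\Gamma$ has $|H_e-\Sigma(y)_e|>2^{-k}$, we add $2^{-k-2}\,{\rm sign}(H_e-\Sigma(y)_e)$ to $y_e$. This lowers the potential by at least $4^{-k}/8$. The numbers $N_k$ of updates at each level thus satisfy $\sum_k4^{-k}N_k\leqslant8\tau$. At the end of level $k$, we have $y=2^{-k-2}c_k$, where $c_k\in\zb^\Gamma$ and $\|c_k\|_1\leqslant\sum_{k'\leqslant k}2^{k-k'}N_{k'}$. Hence
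\begin{equation}
\label{eq:budget}
\sum_k4^{-k}\|c_k\|_1\leqslant16\tau .
\end{equation}

\paragraph{A union bound}
For $k\geqslant1$ and $c\in\zb^\Gamma$, let
\[
S(k,c)=\{e\in\Gamma:\ |\Sigma(2^{-k-2}c)_e|>2^{-k}\}.
\]
Let $\mathcal B$ be the event that some $S(k,c)$ is disjoint from $\Omega$ and has more than $\xi\|c\|_1+k+17\sigma\xi$ elements. Given $\Gamma$, these sets are fixed, and the elements of $\Gamma$ belong to $\Omega$ independently with probability at least $1/2$. With $x=2^{-\xi}\leqslant\min\{1/2,\sigma/n\}$, we get
\[
\mathbb P(\mathcal B)\leqslant2^{-17\sigma\xi}\,\mathbb E\Big(\frac{1+x}{1-x}\Big)^{|\Gamma|}\leqslant2^{-17\sigma\xi}e^{8nx}\leqslant2^{-5\sigma\xi}.
\]
Suppose that $H$ vanishes on $\Omega$. Then $S(k,c_k)$ is disjoint from $\Omega$, and contains every $e\in\Gamma$ with $2^{1-k}<|H_e|\leqslant2^{2-k}$. Outside $\mathcal B$, Eq.~\eqref{eq:budget} therefore gives
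\begin{equation}
\label{eq:ghost}
\sum_{e\in\Gamma}H_e^2\leqslant16\sum_{k\geqslant2}4^{-k}\big(\xi\|c_k\|_1+k+17\sigma\xi\big)<300\,\xi\tau .
\end{equation}

Now suppose that the lemma fails for $\Omega$, and choose a violating pair $(z,\tau)$ as a function of $\Omega$. The sum $\sum_{e\in\Omega'}H_e^2$ has mean $\pi\|H\|_F^2>600\xi\tau$. Its variance is at most its mean, because $|H_e|\leqslant1$. It thus exceeds $300\xi\tau$ with probability at least $1/2$, in which case $\mathcal B$ occurs by Eq.~\eqref{eq:ghost}. The failure probability is at most $2\mathbb P(\mathcal B)\leqslant2^{-4\sigma\xi}$.

\subsection{Proof of Proposition~\ref{prop:pass}}
\label{app:pass}
We take $\eta=1/3600$, $K=2400\eta^{-4}$ and $C_0=6000$. We work on the event of Lemma~\ref{lemma:sampling} in $\rb^m\times\rb^d$, with $z_i^0=0$ and $z_j^0=(v_j/\sqrt{2\theta},0)$.

Consider a stationary state and let $\bs=\max\{\sigma,\kappa/\theta\}$. By Lemma~\ref{lemma:stationary}, at most $12\bs$ lines are raised. We show that $M$ is close to $W$ outside few lines. We then show that, if $\kappa$ were large, replacing $M$ by $W$ there would contradict stationarity.

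\paragraph{Normalization}
A tilde denotes multiplication of each line $l$ by $\delta_l^{-1/2}\leqslant1$. For instance, $\tilde M=D_1^{-1/2}MD_2^{-1/2}$ and $\tilde V=D_2^{-1/2}V$. We may write $\tilde P=XX^\top$, $\tilde Q=YY^\top$ and $\tilde M=XY^\top$. Let
\[
\Theta_1=(\idm+XX^\top)^{-1},\qquad\Theta_2=(\idm+YY^\top+\omega\tilde V\tilde V^\top)^{-1}.
\]
Then $\ell_i=1-(\Theta_1)_{ii}$ and $\ell_j=1-(\Theta_2)_{jj}$. Moreover $\kappa=\kappa_1+\kappa_2$, with $\kappa_1=\tr X^\top\Theta_1X$ and $\kappa_2=\tr Y^\top\Theta_2Y$. We have
\[
Y(\idm-Y^\top\Theta_2Y)=\Theta_2Y+\omega\tilde V\tilde V^\top\Theta_2Y,\qquad\|\Theta_2Y\|_F^2\leqslant\kappa_2 .
\]
At most $2\kappa_2$ eigenvalues of $Y^\top\Theta_2Y$ exceed $1/2$. Inverting $\idm-Y^\top\Theta_2Y$ on the other eigenspaces gives $Y=Y'+Y''+\tilde VG'$, with $\rank(Y')\leqslant2\kappa_2$ and $\|Y''\|_F^2\leqslant4\kappa_2$. The same holds for $X$, without the last term. Thus
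\begin{equation}
\label{eq:decomp}
\tilde M=L_1+E_1+G_1\tilde V^\top,\qquad\rank(L_1)\leqslant2\kappa,\quad\|E_1\|_\ast\leqslant2\kappa .
\end{equation}
Let $H$ be $\tilde W-\tilde M$ with the columns $J_0$ set to zero, and let $V'$ be $\tilde V$ with the rows $J_0$ set to zero. Then $H$ vanishes on $\Omega$, and
\begin{equation}
\label{eq:H}
H=L_2+E_2+G_2V'^\top,\qquad\rank(L_2)\leqslant3\theta\bs,\quad\|E_2\|_\ast\leqslant3\theta\bs .
\end{equation}

\paragraph{The error is small outside few lines}
Let $\beta=\theta/\eta$. Consider representations
\[
H_{ij}=\eta^{-1/2}\langle g_i,v'_j\rangle+\langle f_i,f_j\rangle,\qquad g_i\in\rb^m,\quad f_l\in\rb^d,
\]
and let $e_i=\|g_i\|^2+\|f_i\|^2$ and $e_j=\|f_j\|^2$. We minimize
\[
\sum_l\big(\tfrac12a_l^2e_l-\beta\log a_l\big)
\]
over all representations and all weights $a\in(0,1]^d$. Sublevel sets are compact, so a minimizer exists, and it satisfies $a_l^2=\min\{1,\beta/e_l\}$. Let $N=\beta^{-1}\sum_la_l^2e_l$. Then $a_l^2e_l\leqslant\beta$ for all $l$, and at most $N$ lines have $a_l<1$.

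Let $\bar H_{ij}=a_ia_jH_{ij}$, $h=\|\bar H\|_F$ and $\tau=14\bs+N$. Let $\bar V$ have rows $\bar v_j=a_jv'_j=w_jv_j$, where $w_j=a_j\delta_j^{-1/2}1_{j\notin J_0}\in[0,1]$. A column has $1-w_j^2\leqslant d^{-2}$ unless it is raised, lies in $J_0$, or has $a_j<1$. Hence
\begin{equation}
\label{eq:w}
\sum_j(1-w_j)^2\leqslant\sum_j(1-w_j^2)\leqslant\tau .
\end{equation}
The vectors $z_i=a_i(g_i,f_i)/\sqrt{2\beta}$ and $z_j=(\bar v_j/\sqrt{2\theta},\,a_jf_j/\sqrt{2\beta})$ lie in the unit ball. They satisfy $\langle z_i,z_j\rangle=\bar H_{ij}/(2\beta)$ and $\sum_l\|z_l-z_l^0\|^2\leqslant N/2+\tau/8\leqslant\tau$. Lemma~\ref{lemma:sampling} gives
\begin{equation}
\label{eq:h}
h^2\leqslant2400\,\beta^2\xi\tau/\pi\leqslant\eta^2\theta\tau .
\end{equation}

We now bound $N$ by means of another representation. By Eqs.~\eqref{eq:flat} and~\eqref{eq:w}, the positive semidefinite matrix $\idm-\bar V^\top\bar V$ has trace at most $\theta\tau/4$. So at most $\theta\tau/2$ squared singular values of $\bar V$ are below $1/2$. Let $\Pi$ be the projector on the left singular vectors for the other singular values. Then $\bar H\Pi=\eta^{-1/2}\bar G\bar V^\top$ with $\|\bar G\|_F^2\leqslant2\eta h^2$. Since $3\theta\bs+\theta\tau/2\leqslant\theta\tau$, Eqs.~\eqref{eq:tail} and~\eqref{eq:H} give
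\[
\|\bar H(\idm-\Pi)\|_\ast\leqslant\sqrt{\theta\tau}\,h+3\theta\bs .
\]
We factorize this matrix optimally and divide by the weights $a$, which gives a representation of $H$. By minimality,
\[
\beta N\leqslant2\eta h^2+2\sqrt{\theta\tau}\,h+6\theta\bs .
\]
With Eq.~\eqref{eq:h}, this gives $N\leqslant\eta(4\eta\tau+6\bs)$, and therefore
\begin{equation}
\label{eq:small}
N\leqslant9\eta\bs,\qquad h\leqslant4\eta\sqrt{\theta\bs}.
\end{equation}
Let $I=\{i:a_i=1\}$ and $J=\{j\notin J_0:a_j=1\}$, so that $\|H_{IJ}\|_F\leqslant h$. By Lemma~\ref{lemma:stationary}(i), the sum of the $\ell_l$ over $I^c$ and $J^c$ is at most $\zeta=2\theta\sigma+18\eta\theta\bs$.

\paragraph{A competing completion}
Let $M'$ equal $W$ on $I\times J$ and $M$ elsewhere. It is a completion, and $\tilde M'=XY^\top+H^\circ$, where $H^\circ$ equals $H$ on $I\times J$ and zero elsewhere.

Order the indices in $I$ and $J$ first. By block Cholesky factorization of $\Theta_k^{-1}$, we have $\Theta_k=R_k^\top R_k$, where $R_k$ is block lower triangular and $\|R_k\|_2\leqslant1$. Moreover,
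\begin{equation}
\label{eq:chol}
R_1(\idm+XX^\top)R_1^\top=\idm,\qquad R_2(\idm+YY^\top+\omega\tilde V\tilde V^\top)R_2^\top=\idm .
\end{equation}
Triangularity gives $\|(R_1)_{I^cI^c}\|_F^2=\sum_{i\in I^c}(1-\ell_i)$. Summing the diagonal of the first identity over $I^c$, we obtain
\[
\|(R_1X)_{I^c\cdot}\|_F^2+\|(R_1)_{I^cI}\|_F^2=\sum_{i\in I^c}\ell_i\leqslant\zeta .
\]
The second identity gives the same upper bound for $R_2$, $Y$ and $J$.

Let $S=R_1\tilde M'R_2^\top$, so that $\|S\|_\ast=\|AM'B\|_\ast$. Since $\|R_2Y\|_F^2\leqslant\kappa$, the rows $I^c$ of $S$ form a matrix of trace norm at most $\sqrt\zeta(\sqrt\kappa+h)$. The same holds for its columns $J^c$. By triangularity, the remaining submatrix is
\[
S_{IJ}=(R_1)_{II}\,\tilde W_{IJ}\,(R_2)_{JJ}^\top .
\]
Eq.~\eqref{eq:chol} gives $\|(R_2)_{JJ}\tilde V_{J\cdot}\|_2\leqslant\omega^{-1/2}$. By the assumption on $W$, the matrix $S_{IJ}$ is thus within $2\theta\sigma$, in trace norm, of a matrix of rank at most $\theta\sigma$. It is also within $h$, in Frobenius norm, of a submatrix of $R_1XY^\top R_2^\top$, whose spectral norm is at most one by Eq.~\eqref{eq:chol}. Eq.~\eqref{eq:tail} now gives $\|S_{IJ}\|_\ast\leqslant3\theta\sigma+\sqrt{\theta\sigma}\,h$. By Lemma~\ref{lemma:stationary}(iii),
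\[
\kappa\leqslant7\theta\sigma+2\sqrt{\theta\sigma}\,h+4\sqrt\zeta(\sqrt\kappa+h).
\]
If $\kappa\geqslant\theta\sigma$, then $\theta\bs=\kappa$ and $h\leqslant\sqrt\kappa$, so that
\[
\kappa\leqslant7\theta\sigma+10\sqrt{\zeta\kappa}\leqslant7\theta\sigma+\kappa/2+50\zeta=107\theta\sigma+3\kappa/4 .
\]
In all cases, $\bs\leqslant428\sigma$.

To conclude, we delete $I^c$, $J^c$ and the raised lines, that is, at most $14\bs\leqslant C_0\sigma$ lines. On lines that are not raised, undoing the normalization multiplies norms by at most two. Statement (i) follows from Eq.~\eqref{eq:small}, and statement (ii) from Eq.~\eqref{eq:decomp}.

\subsection{Proof of Theorem~\ref{theo:partial} and Proposition~\ref{prop:lower}}
\label{app:partial}
Let $\sigma=s/C_0$, $\theta=r/\sigma$ and $\xi=\log_2(2+n/\sigma)$. For $C$ large, the assumption and $\pi\leqslant1$ imply $\sigma\geqslant1$, $\theta\in[1/d,1/4]$ and $\pi\geqslant K\theta\xi$. We apply Proposition~\ref{prop:pass} to $W=\W/\lambda$, with $m=0$, $J_0=\varnothing$, and $L$ a best approximation of $W$ of rank at most $r$. The theorem follows with $\hat W=\lambda M$, and Lemma~\ref{lemma:stationary} bounds the number of steps.

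For the lower bound, let $\W$ have $r$ groups of $p/r$ identical columns, filled with $pr$ independent fair bits. Each bit is unobserved, independently, with probability $(1-\pi)^{p/r}\geqslant e^{-2\pi p/r}\geqslant r^{-1/2}$. A fixed set of at most $p/2$ lines leaves at least $p/2$ rows, and columns from at least $r/2$ groups. The estimator is exact there with probability at most $(1-r^{-1/2}/2)^{pr/4}\leqslant e^{-p\sqrt r/8}$. There are at most $4^p$ sets of lines, and $4^pe^{-p\sqrt r/8}\leqslant e^{-p}$. This bound holds on average over $\W$, hence for some $\W$.

\subsection{Proof of Lemmas~\ref{lemma:clean} and~\ref{lemma:scale}}
\label{app:clean}
Consider two matrices $Z,Z'$ whose difference has at most $\Delta$ nonzero entries per line. Let $u$ be the number of lines on which they differ, and let $Z_0$ be their common submatrix outside these lines. We claim that
\begin{equation}
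\label{eq:sparse}
\frac{u}{2\Delta}\leqslant\rank(Z-Z')\leqslant\big[\rank(Z)-\rank(Z_0)\big]+\big[\rank(Z')-\rank(Z_0)\big].
\end{equation}
The first inequality holds because the supports of a basis of columns of $Z-Z'$ cover all its nonzero rows, and symmetrically. For the second, take the Schur complements, in $Z$ and in $Z'$, of a maximal invertible submatrix of $Z_0$. Their ranks are the two brackets, and their difference has the same rank as $Z-Z'$.

If $Z$ and $Z'$ are both clean, we may take $\Delta=1/\theta$. Eqs.~\eqref{eq:delete} and~\eqref{eq:sparse} give $\theta u/2\leqslant\theta u/4$, so $Z=Z'$.

Now let $Z$ be clean, $Z'=\W_{IJ}$ and $\Delta=1/(2\theta)$. The first bracket is at most $\theta u/8$, and the second is an integer at most $\ph(s+u)$. Thus $\theta u\leqslant\theta u/8+\ph(s+u)$, which gives $u\leqslant2\ph s/\theta\leqslant s$ and $\rank(Z)\leqslant\rr+\theta u/8\leqslant\rr+\ph s$. If $2\ph s<1$, the second bracket vanishes, and so $u=0$. This proves Lemma~\ref{lemma:clean}.

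For Lemma~\ref{lemma:scale}, let $k=8/\theta$, which is an integer, and let the columns of $V_0$ be a basis of rows of $Z$. The rows of $V_0$ contain $k$ disjoint bases. Since $V_0$ is an integer matrix and $t_j\leqslant1$, the Cauchy--Binet formula gives
\[
\det\big(V_0^\top\Diag(t)^2V_0\big)\prod_jt_j^{-2/k}\geqslant1 .
\]
Initially, the left-hand side is at most $(d4^b)^d$. Halving $t_j$ when $\|v_j\|^2>2/k$ multiplies it by $(1-\frac34\|v_j\|^2)\,4^{1/k}\leqslant e^{-1/(10k)}$. As $k\leqslant8d$, the number of steps is polynomial.

\subsection{Proof of Theorem~\ref{theo:main}}
\label{app:main}
Let $C_1=72C_0$ and $\alpha=1/(6C_1)$. We take $C_2$ large, and then $C$ large. The assumption gives $1/d\leqslant\ph\leqslant\alpha\theta/2$. Since $\pi\leqslant1$, it also forces $d$ to be large. For a block with $s=|I^c|+|J^c|$ missing lines, we let $\sigma=\max\{\alpha s,\log d\}$. We first identify events on which the samples behave well in all passes.

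\paragraph{The main sample}
By Lemma~\ref{lemma:clean}, there are at most $d^s$ clean blocks with $s$ missing lines, and this family depends only on $\W$ and $\theta$. Each block determines the matrix $V$ of step~1. We apply Proposition~\ref{prop:pass} to $\Omega_{\rm main}$, with $\xi=\alpha^{-1}\log_2d$, for all of these blocks and both kinds of pass. Its condition $\pi/5\geqslant K\theta\xi$ holds for $C_2$ large. The total failure probability is at most $2\sum_{s=0}^dd^{\,s-4\max\{s,6\}}\leqslant d^{-4}$.

\paragraph{The test samples}
Fix a row, and condition on all samples except that row of $\Omega_{\rm row}$. The algorithm reads this part of the data only through one bit per pass, the outcome of step~5. The set of wrong entries tested in a pass is a function of the earlier bits. All tested sets thus belong to a fixed family of at most $2^T\leqslant4d^2$ sets. This is a description length argument as in \citet{dwork}.

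By Chernoff's inequality, a fixed set with more than $1/(2\theta)$ elements causes deletion, and one with at most $1/(8\theta)$ elements does not, except with probability $e^{-\pi/(120\theta)}\leqslant d^{-C_2/120}$. The same argument applies to columns. With probability at least $1-d^{-4}$, both statements therefore hold for all lines in all passes.

\paragraph{The screening samples}
Suppose that, before step~4, the wrong entries are covered by at most $C_0\sigma$ lines. Then step~4 finds at most $C_0\sigma$ wrong entries, because no two of them share a line. Scan all wrong entries in lexicographic order, and call an entry a trial if both of its lines are still present. Each trial is observed with probability $\theta$, independently of the past. By Chernoff's inequality, there are at most $3C_0\sigma/\theta$ trials, except with probability $e^{-C_0\sigma/4}\leqslant d^{-5}$. Every wrong entry that survives step~4 is a trial.

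\paragraph{One pass}
We work on the events above. We claim that a row pass, started from a clean block $Z$ on $I\times J$, returns a clean block, obtained from $\{1,\dots,p\}\times J$ by deleting at most $C_1\sigma$ lines.

Let $J_0$ be the set of columns that contain a wrong entry of $Z$. By Lemma~\ref{lemma:clean}, we have $|J_0|\leqslant\sigma$ and $m=\rank(Z)\leqslant\rr+\theta\sigma$. On the columns $J\setminus J_0$, every row of $\W$ is a combination of $m$ basis rows of $Z$ and of at most $\ph s\leqslant\theta\sigma$ fixed rows of $\W$. By Cramer's rule, the coefficients can be chosen of size at most $(d2^b)^d$. Outside $J_0$, the matrix of step~2 therefore has the form $W=L+GV^\top$, with
\[
\rank(L)\leqslant\theta\sigma,\qquad\|G\|_\ast\leqslant d^2(d2^b)^{d+1}/\lambda\leqslant\theta\sigma\sqrt\omega .
\]
So Proposition~\ref{prop:pass} applies. Since $\theta\sigma\leqslant d$, our choice of $\lambda$ makes both of its error bounds at most $\varepsilon$ after undoing the scaling.

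By part (i), every entry outside some set of $C_0\sigma$ lines is within $\varepsilon$ of its true value. Step~3 thus deletes at most $3C_0\sigma$ lines, and this set covers all wrong entries of the rounded block. By part (ii), the rounded block is at spectral distance less than $2d\varepsilon=(d2^b)^{-d}$ from a matrix of rank at most $m+C_0\theta\sigma$. By Appendix~\ref{app:tools}, its own rank is at most $\rr+(C_0+1)\theta\sigma$.

Step~4 deletes at most $2C_0\sigma$ lines and leaves at most $3C_0\sigma/\theta$ wrong entries. Step~5 deletes only lines with more than $1/(8\theta)$ wrong entries, hence at most $48C_0\sigma$ lines. It leaves at most $1/(2\theta)$ wrong entries per line. After step~6, the block is therefore clean.

Suppose that step~6 deletes $x$ lines, so that it lowers the rank by at least $\theta x/8$. The final block contains a submatrix of $\W$ that misses at most $s+54C_0\sigma+x$ lines. By Eq.~\eqref{eq:delete},
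\[
\theta x/8\leqslant(C_0+1)\theta\sigma+\ph\,(s+54C_0\sigma+x).
\]
Since $\ph s\leqslant\theta\sigma$ and $\ph\leqslant\theta/64$, we get $x\leqslant19C_0\sigma$. At most $72C_0\sigma$ lines are deleted in total, which proves the claim.

\paragraph{All passes}
The initial block is clean. A row pass restores all missing rows and then deletes at most $C_1\sigma$ lines. The following column pass has parameter $\sigma'\leqslant\sigma+\alpha C_1\sigma\leqslant2\sigma$. It restores all missing columns and deletes at most $2C_1\sigma$ lines. After both passes, the number of missing lines is at most
\[
3C_1\sigma=\max\{s/2,\ 3C_1\log d\}.
\]
After $T$ passes, we have $s\leqslant3C_1\log d$, and so $\ph s\leqslant3C_1/C\leqslant1/4$. By Lemma~\ref{lemma:clean}, the last block is $Z=\W_{IJ}$.

The columns $J$ of $\W$ contain at least $\lfloor1/\ph\rfloor-s\geqslant1/(2\ph)$ disjoint bases of its column space, and $\Omega_{\rm end}$ is independent of the block. By Appendix~\ref{app:tools}, each set $J_i$ spans the column space except with probability $de^{-\pi/(10\ph)}\leqslant d^{-5}$. Similarly, each $I_j$ spans the row space.

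Write $\W=XY^\top$, where $X$ and $Y$ have $\rr$ columns. Then $X_{I_j\cdot}$ and $Y_{J_i\cdot}$ have full column rank, so that $(Z_{I_jJ_i})^\dagger=(Y_{J_i\cdot}^\top)^\dagger X_{I_j\cdot}^\dagger$. Eq.~\eqref{eq:cur} gives $\hat W_{ij}=\langle x_i,y_j\rangle=\W_{ij}$. The failure probabilities sum to at most $4d^{-4}\leqslant d^{-3}$. The bound on the running time follows from Lemmas~\ref{lemma:stationary} and~\ref{lemma:scale} and Section~\ref{sec:implementation}.

\end{document}
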